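\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Sharp Maximal Inequalities for Arbitrary Selection Rules\\ at Every Level of Total Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiao, Han and Weissman bounded the mean of a variable selected from $n$ centered random variables of bounded Orlicz norm in terms of the law of the selected index. We strengthen their bound, under the same hypotheses, by taking into account the total correlation $D$ of the variables. For every Orlicz function, every law of the index and every $D$, we determine the largest possible mean up to an additive error. The error is bounded independently of $n$, and for superlinear Orlicz functions it tends to zero with the largest selection probability. For $p$-norms this gives the optimal coefficient of $n^{1/p}$ in the maximal inequality for every $D$. The coefficient is $(1-1/p)^{1-1/p}$ for independent variables, and it reaches the classical value $1$ exactly when $D$ reaches one nat.
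\end{abstract}

\section{Introduction}

Let $\bZ=(Z_1,\ldots,Z_n)$ be a random vector with $\E[Z_i]=0$ for all $i$, and let $T\in\{1,\ldots,n\}$ be a random index on the same probability space. We write $P_i=\PP(T=i)$ and $P=(P_1,\ldots,P_n)$, and we call $\E[Z_T]$ the selection bias. Exponents $p$ and $q$ always satisfy $1/p+1/q=1$. Two known results motivate this paper. The first holds under any dependence; its notation is recalled in Section~\ref{sec.prelim}.

\begin{lemma}[Jiao, Han and Weissman \cite{JHW}]\label{lem.jhw}
If $\psi$ is an Orlicz function and $\norm{Z_i}_\psi\le\sigma$ for all $i$, then
\begin{align}
|\E[Z_T]|&\le\sigma\sum_{i=1}^n\inf_{a_i}\norm{P_{T|\bZ}(i|\bZ)-a_i}^A_{\psi^*}\label{eq.jhw1}\\
&\le\sigma\inf_{t>0,\,a\in\R^n}\frac1t\Big(n+\sum_{i=1}^n\big[P_i\psi^*(t|1-a_i|)+(1-P_i)\psi^*(t|a_i|)\big]\Big).\label{eq.jhw2}
\end{align}
For $\psi(x)=x^p$ with $1<p<\infty$,
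\begin{align}\label{eq.jhw3}
|\E[Z_T]|\le\sigma n^{1/p}H(T;q),\qquad H(T;q)^q=\sum_{i=1}^n\Big(P_i^{\frac1{1-q}}+(1-P_i)^{\frac1{1-q}}\Big)^{1-q}.
\end{align}
\end{lemma}

For uniform $T$, the bound (\ref{eq.jhw3}) is $(1+o(1))\sigma n^{1/p}$. This value is reached when exactly one coordinate is large in every outcome, which requires the coordinates to be dependent. The second result shows that independence changes the leading constant.

\begin{lemma}[Viakhirev, Borodin and Mkrtchian \cite{VBM}]\label{lem.vbm}
If the $Z_i$ are independent, then
\begin{align}
\E[\max_iZ_i]\le\Big(\frac{n-1}{2n}\sum_{i=1}^n\E[Z_i^2]\Big)^{1/2},
\end{align}
and the constant is optimal.
\end{lemma}

Sharp constants for the maximum are classical for i.i.d.\ variables \cite{Gumbel,HD} and under arbitrary dependence \cite{AG,Aven}; see \cite{Arnold} for $p$-norms. The paper \cite{VBM} adds the independent and the nonnegatively correlated classes, for $p=2$. For general selection rules, bounds by mutual information and related quantities were given in \cite{RZ,JHW0}. The law of the index also enters the chaining bounds of Bednorz \cite{Bednorz} and Liu \cite{Liu}, which hold up to universal factors.

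We ask how large the selection bias can be at each level of dependence between the two extremes. Dependence is measured by the total correlation \cite{Watanabe},
\begin{align}
C(\bZ)=\KL\big(P_{\bZ}\,\|\,P_{Z_1}\times\cdots\times P_{Z_n}\big)\in[0,\infty],
\end{align}
where $\KL$ is relative entropy in nats. The best bound that can be stated in terms of $\psi$, $P$ and an upper bound $D$ on the total correlation is
\begin{align}
B_\psi(P,D)=\sup\big\{|\E[Z_T]|:\ \E[Z_i]=0,\ \norm{Z_i}_\psi\le1,\ T\sim P,\ C(\bZ)\le D\big\}.
\end{align}
The setting of Lemma~\ref{lem.jhw} is $D=\infty$, and independence is $D=0$.

Our main result identifies $B_\psi(P,D)$, up to a small additive error, with a functional $H_\psi(P,D)$. This functional is the value of a convex program, and it can also be written as a minimization over $3n+1$ real parameters. The resulting inequality has the following properties.
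\begin{enumerate}
\item It holds under the hypotheses of Lemma~\ref{lem.jhw}. It is never weaker than (\ref{eq.jhw2}) or (\ref{eq.jhw3}), nor than (\ref{eq.jhw1}) when $T$ is a function of $\bZ$.
\item It is optimal for all $\psi$, $P$ and $D$, in the sense that
\begin{align}
|B_\psi(P,D)-H_\psi(P,D)|\le3\norm{P}_2\,\psi^{-1}(1/\norm{P}_2),\qquad\norm{P}_2^2=\sum_iP_i^2.
\end{align}
For $\psi(x)=x^p$ and uniform $P$, the error is $3n^{-1/(2q)}$ and the main term has order $n^{1/p}$.
\item It can be evaluated. For $p$-norms it gives $\E[\max_iZ_i]\le\sigma(\kappa_q(D)n^{1/p}+3)$ with the optimal coefficient $\kappa_q(D)$, which is less than $1$ if and only if $D<1$. For independent variables it gives a closed form for every $P$. For $\psi(x)=e^x-1$ it gives the Shannon entropy of $T$ together with the exact additive constant.
\end{enumerate}
We also show that when $p=2$ and the variables are independent, the right side of (\ref{eq.jhw3}) can be divided by $\sqrt2$ for every $P$, with no error term. That result contains the inequality of Lemma~\ref{lem.vbm}.

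The proof builds on two earlier ideas. We describe a selection rule by the functions $\PP(T=i\,|\,Z_i)$, as in \cite{JHW}. For independent variables, the possible families of such functions are characterized by Border's theorem in auction theory \cite{Border}. We also need the cost in relative entropy of prescribing the law of a maximum. For uniform marginals this cost was found by Butucea, Delmas, Dutfoy and Fischer \cite{BDDF}. Their optimal density has one factor for the largest coordinate and another for each remaining coordinate. The laws used in our Lemmas~\ref{lem.entropy} and~\ref{lem.poisson} have the same structure.

Section~\ref{sec.prelim} defines the functional. Section~\ref{sec.main} states the results and proves the main one. Appendix~\ref{sec.aux} contains the auxiliary lemmas, and Appendix~\ref{sec.eval} treats the particular norms.

\section{Preliminaries}\label{sec.prelim}

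An Orlicz function is a convex $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Put $\psi^*(y)=\sup_{v\ge0}(vy-\psi(v))$ and $\psi^{-1}(y)=\inf\{t\ge0:\psi(t)>y\}$. The Luxemburg and Amemiya norms are
\begin{align}
\norm{Z}_\psi=\inf\{s>0:\E\psi(|Z|/s)\le1\},\qquad\norm{Z}_\psi^A=\inf_{t>0}\frac{1+\E\psi(t|Z|)}t.
\end{align}
We take $\psi$ left-continuous, which changes none of these quantities. Then $\norm{Z}_\psi\le1$ is equivalent to $\E\psi(|Z|)\le1$. Since $\psi(v)/v$ is nondecreasing, for $0<\delta\le1$ and $L=\psi^{-1}(1/\delta)$ we have $\delta L\le\psi^{-1}(1)$ and
\begin{align}\label{eq.slope}
v\le\delta L\,\psi(v)\qquad\text{for all }v>L.
\end{align}
If $\psi(v)/v\to\infty$ as $v\to\infty$, then $\delta L\to0$ as $\delta\to0$.

We write $\E[Y;A]=\E[Y\one_A]$, and $H(P)=\sum_iP_i\ln(1/P_i)$. By the data processing inequality, total correlation does not increase when the coordinates are passed through separate, independent channels. By the chain rule, $C(\bZ)\le\KL(P_{\bZ}\|Q)$ for every product law $Q$. Indices with $P_i=0$ can be deleted, and the bias vanishes if $T$ is constant. We therefore assume $0<P_i<1$ for all $i$.

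Let $d(x\|u)=x\ln\frac xu+(1-x)\ln\frac{1-x}{1-u}$ be the binary relative entropy, and define
\begin{align}
c(x,u)=\frac{d(x\|u)}x,\qquad0<x\le1,\quad0<u<1.
\end{align}
This cost is nonnegative and vanishes only when $x=u$. For $x\ge u$ we have $c(x,u)\le c(1,u)=\ln(1/u)$.

A triple of random variables $(T,U,X)$ is \emph{$(P,D)$-admissible} if $T\sim P$ and
\begin{align}\label{eq.adm}
U\text{ is uniform on }(0,1),\qquad U\le X\le1,\qquad\E[c(X,U)]\le D.
\end{align}
Define
\begin{align}\label{eq.H}
H_\psi(P,D)=\sup\E[V],
\end{align}
where the supremum is over all joint laws of $(T,U,X,V)$ such that $(T,U,X)$ is $(P,D)$-admissible, $V\ge0$, and
\begin{align}\label{eq.budget}
\E\Big[\frac{\psi(V)}X;T=i\Big]+\psi\Big(\E\Big[\frac VX;T=i\Big]\Big)\le1,\qquad1\le i\le n.
\end{align}
Here $\psi(\infty)=\infty$. Informally, $V$ is the selected value, $U$ is the quantile of the winning score, and $X$ is the probability that the winner had of being selected, given only its own value. If $D=0$ then $X=U$. If $D\ge1$ then $X=1$ is allowed.

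Lemma~\ref{lem.dual} gives an equivalent expression in the style of (\ref{eq.jhw2}). For $0<D<\infty$,
\begin{align}\label{eq.dual}
H_\psi(P,D)=\inf\bigg\{&\theta D+\sum_{i=1}^n\Big(\frac{1+\psi^*(t_ia_i)}{t_i}+P_ib_i\Big)\notag\\
&+\int_0^1\max_i\sup_{u\le x\le1}\Big[\frac{\psi^*(t_i(x-a_i)_+)}{t_ix}-b_i-\theta c(x,u)\Big]du\bigg\},
\end{align}
where $\theta\ge0$, $t_i>0$, $a_i\ge0$ and $b_i\in\R$. For $D=0$ the same formula holds with $x$ restricted to $x=u$.

Finally, the case of unrestricted dependence is described by
\begin{align}
G_\psi(P)=\sum_{i=1}^nP_i\gamma_i,\qquad\gamma_i=\max\Big\{v\ge0:P_i\psi(v)+(1-P_i)\psi\Big(\frac{P_iv}{1-P_i}\Big)\le1\Big\}.
\end{align}

\section{Main results}\label{sec.main}

\begin{theorem}\label{thm.main}
Let $\psi$ be an Orlicz function, and put $\delta=\norm{P}_2$ and $\eta=\delta\,\psi^{-1}(1/\delta)$. If $\E[Z_i]=0$ and $\norm{Z_i}_\psi\le\sigma$ for all $i$, and $T\sim P$, then
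\begin{align}\label{eq.main}
|\E[Z_T]|\le\sigma\min\big\{H_\psi(P,C(\bZ))+3\eta,\ G_\psi(P)\big\}.
\end{align}
The bound is optimal in the following sense. For every $D\in[0,\infty]$,
\begin{align}\label{eq.twosided}
H_\psi(P,D)-3\eta\le B_\psi(P,D)\le H_\psi(P,D)+3\eta.
\end{align}
Moreover, $B_\psi(P,D)=G_\psi(P)$ whenever $D\ge\sum_i(1-P_i)\ln\frac1{1-P_i}$, and in particular whenever $D\ge1$.
\end{theorem}

The substance of the theorem is (\ref{eq.twosided}). The statements about $G_\psi$ are elementary. For $\psi(x)=x^2$ one has $G_\psi(P)=\sum_i\sqrt{P_i(1-P_i)}$, an expression known from the marginal moment model of \cite{NST}.

\begin{proof}
By scaling we take $\sigma=1$. Replacing $\bZ$ by $-\bZ$ removes the absolute values. Put $L=\psi^{-1}(1/\delta)$, so that $\eta=\delta L$.

\medskip\noindent\emph{The upper bound in (\ref{eq.twosided}).}
Suppose $C(\bZ)\le D$. By Lemma~\ref{lem.reduction} we may assume that $\bZ$ has a density and that $T=\argmax_iY_i$, where $Y_i=Z_i-b_i$ for constants $b_i$. Let $F_i$ and $R$ be the distribution functions of $Y_i$ and $\max_iY_i$, and let $x_i(y)=\PP(T=i\,|\,Y_i=y)$. Define
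\begin{align}
\xi=x_T(Y_T),\qquad F=F_T(Y_T),\qquad U=R(Y_T),\qquad X=\max\{F\xi,U\}.
\end{align}
Then $F\xi>0$ almost surely, and $U$ is uniform. Lemma~\ref{lem.entropy} gives $\E[c(F\xi,U)]\le D$. Since $c(X,U)$ equals either $c(F\xi,U)$ or $0$, the triple $(T,U,X)$ is $(P,D)$-admissible.

For every nonnegative nondecreasing function $f$,
\begin{align}
\E[f(Z_i)/\xi;T=i]&\le\E[f(Z_i)],\label{eq.cond}\\
(1-F)f(Z_i)&\le\E[f(Z_i)]\quad\text{on }\{T=i\}.\label{eq.markov}
\end{align}
The first inequality follows by conditioning on $Z_i$. The second is Markov's inequality $f(z)\PP(Z_i>z)\le\E[f(Z_i)]$, evaluated at $z=Z_i$.

We now construct $V$. Put $\rho_i=P_i/\delta$ and $W_i=(Z_i-\rho_iL)_+$. Let $\mathcal E=\{W_T\le L,\ U>\delta\}$, and set
\begin{align}
V=\begin{cases}W_T&\text{on }\mathcal E,\\FW_T&\text{on }\mathcal E^c.\end{cases}
\end{align}
To check (\ref{eq.budget}), let $\phi$ be either $\psi$ or the identity, and work on $\{T=i\}$. On $\mathcal E^c$, convexity and $X\ge F\xi$ give $\phi(V)/X\le\phi(W_i)/\xi$. On $\mathcal E$ we also have $X>\delta$ and $W_i=W_i\wedge L$, so (\ref{eq.markov}) gives
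\begin{align}
\frac{\phi(V)}X=\frac{F\phi(W_i)}X+\frac{(1-F)\phi(W_i\wedge L)}X\le\frac{\phi(W_i)}\xi+\frac{\E[\phi(W_i\wedge L)]}\delta.
\end{align}
Integrating over $\{T=i\}$ and using (\ref{eq.cond}), we obtain
\begin{align}\label{eq.domination}
\E\Big[\frac{\phi(V)}X;T=i\Big]\le\E\big[\phi(W_i)+\rho_i\phi(W_i\wedge L)\big]\le\E[\phi((Z_i)_+)].
\end{align}
The last step holds pointwise. It is trivial when $W_i=0$. When $W_i=w>0$, we have $Z_i=w+\rho_iL$, and the monotonicity of $\phi(v)/v$ gives
\begin{align}
\phi(w+\rho_iL)\ge\phi(w)+\rho_iL\frac{\phi(w)}w\ge\phi(w)+\rho_i\phi(w\wedge L).
\end{align}
Since $Z_i$ is centered, $\E[(Z_i)_+]=\E[(Z_i)_-]$. By (\ref{eq.domination}) and Jensen's inequality, the left side of (\ref{eq.budget}) is therefore at most
\begin{align}
\E[\psi((Z_i)_+)]+\psi(\E[(Z_i)_-])\le\E[\psi(|Z_i|)]\le1.
\end{align}
Hence $\E[V]\le H_\psi(P,D)$.

It remains to compare $V$ with $Z_T$. We have
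\begin{align}
Z_T\le V+\rho_TL+(1-F)W_T\one\{W_T>L\}+L\one\{U\le\delta\}.
\end{align}
The second term on the right has mean $L\sum_iP_i^2/\delta=\eta$. The third is at most $\delta L(1-F)\psi(W_T)\le\eta$, by (\ref{eq.slope}), (\ref{eq.markov}) and $\E[\psi(W_i)]\le1$. The fourth has mean $\eta$. Thus $\E[Z_T]\le H_\psi(P,D)+3\eta$.

\medskip\noindent\emph{The lower bound in (\ref{eq.twosided}).}
Let $(T,U,X,V)$ be feasible in (\ref{eq.H}). Since $X\le1$, we have $\E[\psi(V)]\le n$, so $\E[V]$ is finite. Put
\begin{align}
V'=V\one\{V>L\text{ or }U>\delta\},\qquad m_i=\E[V'/X;T=i].
\end{align}
Then $V'$ also satisfies (\ref{eq.budget}), and $\E[V']\ge\E[V]-\eta$. We use (\ref{eq.slope}) where $V>L$, and $X\ge U>\delta$ on the rest of $\{V'>0\}$. This gives
\begin{align}
m_i\le\delta L+\frac{LP_i}\delta,\qquad\text{and so}\qquad\sum_iP_im_i\le2\eta.
\end{align}
Fix $0<\varepsilon<1$, and apply Lemma~\ref{lem.poisson} to $(T,U,X,V')$ to obtain a nonnegative vector $\bM$. Then $\E[M_i]\le m_i$. Set $Z_i=M_i-\E[M_i]$. These variables are centered and $C(\bZ)\le D$. Since $|Z_i|\le\max\{M_i,m_i\}$,
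\begin{align}\label{eq.centering}
\E[\psi(|Z_i|)]\le\E[\psi(M_i)]+\psi(m_i)\le\E[\psi(V')/X;T=i]+\psi(m_i)\le1.
\end{align}
Consequently
\begin{align}
B_\psi(P,D)\ge\E[Z_T]\ge\E[V';U>\varepsilon]-2\eta.
\end{align}
Letting $\varepsilon\to0$ gives $B_\psi(P,D)\ge\E[V]-3\eta$.

\medskip\noindent\emph{The statements about $G_\psi$.}
If $\E[Z_i\,|\,T=i]=v$, then $\E[Z_i\,|\,T\ne i]=-P_iv/(1-P_i)$. Jensen's inequality gives $|v|\le\gamma_i$, and hence $|\E[Z_T]|\le G_\psi(P)$. Equality holds if $Z_i=\gamma_i$ on $\{T=i\}$ and $Z_i=-P_i\gamma_i/(1-P_i)$ otherwise. The total correlation of this vector is the sum of the entropies of the indicators $\one\{T=i\}$ minus $H(P)$. It equals
\begin{align}
\sum_i(1-P_i)\ln\frac1{1-P_i}\le\sum_iP_i=1.
\end{align}
This proves the last assertion and completes the proof of (\ref{eq.main}).
\end{proof}

We next evaluate the bound. For $1<p<\infty$, write $B_p$ for $B_\psi$ with $\psi(x)=x^p$, and define
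\begin{align}
K_q(P,D)=\sup\sum_{i=1}^n\big(\E[X^{q-1};T=i]\big)^{1/q},
\end{align}
where the supremum is over $(P,D)$-admissible triples. Define also
\begin{align}
\kappa_q(D)=\sup\big(\E[X^{q-1}]\big)^{1/q},\qquad\ell(D)=\inf\E[\ln(1/X)],
\end{align}
where $(U,X)$ ranges over the pairs satisfying (\ref{eq.adm}).

\begin{theorem}\label{thm.eval}
Let $1<p<\infty$, $D\in[0,\infty]$, $\delta=\norm{P}_2$ and $K=K_q(P,D)$.
\begin{enumerate}
\item We have
\begin{align}\label{eq.K}
K-2K^{1/(p^2-p+1)}-3\delta^{1/q}\le B_p(P,D)\le K+3\delta^{1/q}.
\end{align}
If $p\ge2$, then $|B_p(P,D)-K|\le3\delta^{1/q}$.
\item Suppose $P_1\le\cdots\le P_n$. Let $w_1\le\cdots\le w_n$ be the successive increments of the greatest convex minorant of the sequence
\begin{align}
k\mapsto\frac{1-(1-P_1-\cdots-P_k)^q}q,\qquad k=0,1,\ldots,n.
\end{align}
Then $K_q(P,0)=\sum_iw_i^{1/q}$. For $D\ge1$, $K_q(P,D)=\sum_iP_i^{1/q}$.
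\item If $\E[Z_i]=0$, $\norm{Z_i}_p\le\sigma$ and $C(\bZ)\le D$, then
\begin{align}\label{eq.max}
\E[\max_iZ_i]\le\sigma\big(\kappa_q(D)\,n^{1/p}+3\big).
\end{align}
For each $D$, the supremum of the left side is $(1+o(1))\sigma\kappa_q(D)n^{1/p}$ as $n\to\infty$. We have $\kappa_q(0)=q^{-1/q}$, and $\kappa_q(D)<1$ if and only if $D<1$.
\item For $\psi(x)=e^x-1$, uniformly in $n$ and $D$ as $\delta\to0$,
\begin{align}
B_\psi(P,D)=H(P)-\ell(D)+O(\sqrt\delta).
\end{align}
We have $\ell(0)=1$, and $\ell(D)>0$ if and only if $D<1$.
\end{enumerate}
\end{theorem}

For independent variables with finite variances there is also a bound with no error term. Note that $H(T;2)^2=1-\sum_iP_i^2$.

\begin{theorem}\label{thm.two}
If the $Z_i$ are independent, centered and square integrable, then
\begin{align}\label{eq.two}
|\E[Z_T]|\le\frac1{\sqrt2}\Big(\sum_{i=1}^n\E[Z_i^2]\Big)^{1/2}H(T;2).
\end{align}
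For every $P$, equality holds for some nonzero $\bZ$ and some $T\sim P$.
\end{theorem}

Theorems~\ref{thm.eval} and~\ref{thm.two} are proved in Appendix~\ref{sec.eval}.

\subsection{Discussions}

\paragraph{Comparison with Lemmas~\ref{lem.jhw} and~\ref{lem.vbm}.}
The value $\sigma G_\psi(P)$ is attained, so it is at most any valid bound that depends only on $\psi$, $\sigma$ and $P$. Thus (\ref{eq.main}) implies (\ref{eq.jhw2}) and (\ref{eq.jhw3}). When $T$ is a function of $\bZ$, the right side of (\ref{eq.jhw1}) also depends on the joint law only through $P$. In the example attaining $G_\psi(P)$ the index is a function of $\bZ$, so (\ref{eq.main}) implies (\ref{eq.jhw1}) for all such rules. For randomized rules, (\ref{eq.jhw1}) uses the whole kernel $P_{T|\bZ}$ and can be smaller than any bound in terms of $P$ and $D$.

For a nonrandomized rule with uniform $P$ and $\psi(x)=x^p$, $p>1$, every bound in Lemma~\ref{lem.jhw} is at least $(1-o(1))\sigma n^{1/p}$. The true worst case is smaller by the factor $\kappa_q(D)$. Since $H(T;2)^2\le1-1/n$, Theorem~\ref{thm.two} implies the inequality of Lemma~\ref{lem.vbm}, and improves it whenever the maximizing index is not uniform.

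The error $3\eta$ never exceeds $3\psi^{-1}(1)$. It can be comparable to the main term when $P$ is concentrated on a few indices. In that case (\ref{eq.twosided}) does not resolve the effect of $D$.

\paragraph{Computing the coefficient.}
By Lemma~\ref{lem.dual}, for $0<D<\infty$,
\begin{align}\label{eq.kappa}
\kappa_q(D)^q=\inf_{\theta\ge0}\Big\{\theta D+\int_0^1\max_{u\le x\le1}\big[x^{q-1}-\theta c(x,u)\big]du\Big\}.
\end{align}
As an example, take $q=2$ and $0\le s\le2$. We have $\partial_xc(x,u)=x^{-2}\ln\frac{1-u}{1-x}$, and $(1-x)e^{sx^2}$ decreases from $1$ to $0$ on $[0,1]$. Hence $sx-c(x,u)$ is maximized at the unique root of $1-u=(1-x)e^{sx^2}$. The corresponding $X$ maximizes $\E[X]$ among all pairs of no greater cost. Computing its mean and its cost by Fubini's theorem gives
\begin{align}
\kappa_2(D)^2=\int_0^1(1-x)e^{sx^2}dx\qquad\text{at}\qquad D=\int_0^1\frac{1-x}{x^2}\big(1+(sx^2-1)e^{sx^2}\big)dx.
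\end{align}
In particular, $\kappa_2(D)^2=\frac12+\sqrt{D/6}+O(D)$ as $D\to0$.

\paragraph{Positive dependence.}
The total correlation may be large because of dependence that only reduces the bias. Such dependence need not be counted. Suppose that $\bZ'$ has the same marginals as $\bZ$ and that $\PP(\bZ'\le z)\le\PP(\bZ\le z)$ for all $z\in\R^n$. Then $\max_i(Z_i-b_i)$ is stochastically smaller than $\max_i(Z_i'-b_i)$ for every $b$. In the notation of Lemma~\ref{lem.reduction},
\begin{align}
\E[Z_T]\le\inf g_{\bZ}\le\inf g_{\bZ'}\le\sigma B_\psi(P,C(\bZ')).
\end{align}
Thus the upper bounds on $\E[Z_T]$ for $D=0$ hold whenever $\PP(\bZ\le z)\ge\prod_i\PP(Z_i\le z_i)$ for all $z$, however large $C(\bZ)$ is.

\appendix
\section{Auxiliary lemmas}\label{sec.aux}

The first lemma combines smoothing with the standard duality for optimal transport to a finitely supported law.

\begin{lemma}\label{lem.reduction}
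For a centered vector $\bZ$ and $b\in\R^n$, let $g_{\bZ}(b)=\E[\max_i(Z_i-b_i)]+\sum_iP_ib_i$. Then $\E[Z_T]\le\inf g_{\bZ}$ whenever $T\sim P$. Moreover, for $0<\varepsilon<1$ there are a centered vector $\bZ^\varepsilon$ with a density and an index $T^\varepsilon=\argmax_i(Z_i^\varepsilon-b_i^\varepsilon)$ with law $P$ such that
\begin{align}
C(\bZ^\varepsilon)\le C(\bZ),\qquad\lim_{\varepsilon\to0}\E[Z^\varepsilon_{T^\varepsilon}]=\inf g_{\bZ}.
\end{align}
If $\norm{Z_i}_\psi\le1$, then $\norm{Z_i^\varepsilon}_\psi\le1$. If $Z_i$ is square integrable, then $Z_i^\varepsilon\to Z_i$ in $L^2$.
\end{lemma}

\begin{proof}
The first claim follows from $Z_T\le\max_i(Z_i-b_i)+b_T$.

Choose $s>0$ with $\psi(s)\le1$. Let $\mathbf N$ be uniform on $[-s,s]^n$ and independent of $\bZ$, and put $\bZ^\varepsilon=(1-\varepsilon)\bZ+\varepsilon\mathbf N$. This vector is centered and has a density. The claims about norms follow from the triangle inequality, and the claim about total correlation follows from data processing. Also $|g_{\bZ^\varepsilon}-g_{\bZ}|\le\varepsilon\E[\max_i|Z_i-N_i|]$ uniformly in $b$.

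The function $g=g_{\bZ^\varepsilon}$ is continuous and is unchanged when a constant is added to all $b_i$. By Jensen's inequality, $g(b)\ge\sum_iP_i(b_i-\min_jb_j)$. So $g$ has a minimizer $b^\varepsilon$. Ties have probability zero, so dominated convergence gives
\begin{align}
\partial_ig(b)=P_i-\PP\big(\argmax_j(Z_j^\varepsilon-b_j)=i\big).
\end{align}
These derivatives vanish at $b^\varepsilon$. Hence $T^\varepsilon\sim P$ and $\E[Z^\varepsilon_{T^\varepsilon}]=g(b^\varepsilon)=\inf g_{\bZ^\varepsilon}$.
\end{proof}

\begin{lemma}\label{lem.entropy}
Let $\bY$ have a density on $\R^n$, and let $T=\argmax_iY_i$. Let $F_i$ and $R$ be the distribution functions of $Y_i$ and $\max_iY_i$, and let $x_i(y)=\PP(T=i\,|\,Y_i=y)$. Then
\begin{align}\label{eq.entropy}
\E\Big[c\big(F_T(Y_T)\,x_T(Y_T),\,R(Y_T)\big)\Big]\le C(\bY).
\end{align}
\end{lemma}

\begin{proof}
On $\{F_i>0\}$ put $r_i=R/F_i\in[0,1]$ and $d\Lambda_i=dF_i/F_i$. Then $\Lambda_i(y,\infty)=-\ln F_i(y)$, so
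\begin{align}\label{eq.hazard}
dF_i(y)=e^{-\Lambda_i(y,\infty)}\Lambda_i(dy).
\end{align}
Take bounded measurable functions $\alpha_i,\beta_i$ on $\R$. For $\mathbf y\in\R^n$ with $m=\max_jy_j$, let $f_i(s)=\alpha_i(s)$ for $s\ge m$ and $f_i(s)=\beta_i(s)$ for $s<m$. Define
\begin{align}
\Gamma(\mathbf y)=\sum_{i=1}^n\Big[f_i(y_i)-\int_{y_i}^\infty(e^{f_i(s)}-1)\Lambda_i(ds)\Big].
\end{align}
The variable $\Gamma(\bY)$ is integrable, because $\E[\Lambda_i(Y_i,\infty)]=1$.

We claim that $\int e^\Gamma\prod_idF_i\le1$. Put $\mu_i=e^{\alpha_i}\Lambda_i$, $\nu_i=e^{\beta_i}\Lambda_i$ and $\mu=\sum_i\mu_i$. On the region where $y_i=m$ is the largest coordinate, (\ref{eq.hazard}) gives
\begin{align}
e^{\Gamma(\mathbf y)}\prod_jdF_j(y_j)=e^{-\mu(m,\infty)}\mu_i(dm)\prod_{j\ne i}e^{-\nu_j(y_j,m)}\nu_j(dy_j).
\end{align}
For an absolutely continuous measure $\nu$ and $m\le\infty$, the substitution $t=\nu(y,m)$ shows that $\int_{-\infty}^me^{-\nu(y,m)}\nu(dy)\le\int_0^\infty e^{-t}dt=1$. Apply this to each $\nu_j$, sum over $i$, and then apply it to $\mu$. The claim follows.

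The Donsker--Varadhan inequality now yields $C(\bY)\ge\E[\Gamma(\bY)]$. We have $\PP(\max_jY_j\le s)=R(s)$ and $\PP(Y_i\le s<\max_jY_j)=F_i(s)-R(s)$. By Fubini's theorem,
\begin{align}
\E[\Gamma(\bY)]=\sum_i\int\Big[x_i\alpha_i-r_i(e^{\alpha_i}-1)+(1-x_i)\beta_i-(1-r_i)(e^{\beta_i}-1)\Big]dF_i.
\end{align}
Choose $\alpha_i$ and $\beta_i$ to be $\ln\frac{x_i}{r_i}$ and $\ln\frac{1-x_i}{1-r_i}$ truncated to $[-k,k]$, with $0/0$ read as $1$. These choices maximize the integrand over $[-k,k]^2$. The integrand is then nonnegative and increases to $d(x_i\|r_i)$ as $k\to\infty$. By monotone convergence,
\begin{align}\label{eq.binary}
C(\bY)\ge\sum_i\int d(x_i\|r_i)\,dF_i.
\end{align}
The left side of (\ref{eq.entropy}) equals
\begin{align}
\sum_i\int_{\{x_i>0\}}x_i\,\frac{d(F_ix_i\|R)}{F_ix_i}\,dF_i=\sum_i\int_{\{x_i>0\}}\frac{d(F_ix_i\|F_ir_i)}{F_i}\,dF_i.
\end{align}
Joint convexity of $d$ and $d(0\|0)=0$ give $d(F_ix_i\|F_ir_i)\le F_i\,d(x_i\|r_i)$. So (\ref{eq.entropy}) follows from (\ref{eq.binary}).
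\end{proof}

\begin{lemma}\label{lem.poisson}
Let $(T,U,X)$ be $(P,D)$-admissible, let $V\ge0$ be jointly distributed with it, and let $0<\varepsilon<1$. On an extension of the probability space there is a nonnegative vector $\bM=(M_1,\ldots,M_n)$ such that $C(\bM)\le D$, $M_T\ge V\one\{U>\varepsilon\}$, and
\begin{align}\label{eq.intensity}
\E[\phi(M_i)]\le\E[\phi(V)/X;T=i]
\end{align}
for every $i$ and every measurable $\phi\ge0$ with $\phi(0)=0$.
\end{lemma}

\begin{proof}
Let $S$ be the set of points $(i,u,x,v)$ with $1\le i\le n$, $\varepsilon<u<1$, $u\le x\le1$ and $v\ge0$. We call $i$ the label of a point and $u$ its height. Let $\pi$ be the restriction to $S$ of the law of $\zeta=(T,U,X,V)$, and put
\begin{align}
d\Lambda=\frac{d\pi}x,\qquad\beta=\frac{1-x}{1-u}\in[0,1].
\end{align}
The measure $\Lambda$ is finite, and its height marginal has no atoms.

Define a random finite set $\Pi\subset S$ as follows. If $U\le\varepsilon$, let $\Pi$ be empty. Otherwise let $\Pi$ consist of $\zeta$ together with the points of a process that, given $\zeta$, is Poisson with intensity $\beta\,d\Lambda$ on $\{u<U\}$. Let $M_i$ be the largest $v$ among the points of $\Pi$ with label $i$, or $0$ if there are none. Clearly $M_T\ge V\one\{U>\varepsilon\}$.

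The point $\zeta$ contributes $x\,d\Lambda$ to the mean measure of $\Pi$. The other points contribute $(1-u)\beta\,d\Lambda=(1-x)\,d\Lambda$. So the mean measure is $\Lambda$. Bounding $\phi(M_i)$ by the sum of $\phi(v)$ over the points with label $i$ proves (\ref{eq.intensity}).

Let $Q$ be the law of a Poisson process on $S$ with intensity $\Lambda$. Under $Q$ the points with different labels are independent, and hence so are the $M_i$. The facts recalled in Section~\ref{sec.prelim} give $C(\bM)\le\KL(P_\Pi\|Q)$.

We compute this relative entropy. Under $Q$, the set is empty with probability $e^{-\Lambda(S)}$. Its highest point falls in $ds$, at height $u_0$, with probability $e^{-\Lambda(u>u_0)}\Lambda(ds)$. Given that point, the others are Poisson with intensity $\Lambda$ on $\{u<u_0\}$. Recall also that multiplying a finite Poisson intensity $\Lambda'$ by $\beta$ produces the likelihood ratio $\exp(\int(1-\beta)d\Lambda')\prod_s\beta(s)$, where the product runs over the points. Therefore
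\begin{align}
\ln\frac{dP_\Pi}{dQ}(\Pi)=\Lambda(S)+\begin{cases}\ln\varepsilon,&U\le\varepsilon,\\[2pt]\displaystyle\ln X+\sum_{s\in\Pi\setminus\{\zeta\}}\ln\beta(s)-\int_{\{u<U\}}\beta\,d\Lambda,&U>\varepsilon.\end{cases}
\end{align}
All terms are integrable, since $x>\varepsilon$ on $S$ and $\beta\ln\beta$ is bounded. Taking expectations,
\begin{align}
\KL(P_\Pi\|Q)=\Lambda(S)+\varepsilon\ln\varepsilon+\int_S\big[x\ln x+(1-x)\ln\beta-(1-x)\big]d\Lambda.
\end{align}
Now $\Lambda(S)-\int_S(1-x)d\Lambda=\pi(S)=1-\varepsilon$, and
\begin{align}
1-\varepsilon+\varepsilon\ln\varepsilon=\int_\varepsilon^1\ln\frac1u\,du=\int_Sx\ln\frac1u\,d\Lambda.
\end{align}
Hence $\KL(P_\Pi\|Q)=\int_Sd(x\|u)\,d\Lambda=\E[c(X,U);U>\varepsilon]\le D$.
\end{proof}

\begin{lemma}\label{lem.dual}
Formulas (\ref{eq.dual}) and (\ref{eq.kappa}) hold for $0<D<\infty$. For $D=0$, formula (\ref{eq.dual}) holds with $x$ restricted to $x=u$.
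\end{lemma}

\begin{proof}
Let $D>0$. Consider pairs consisting of a law of $(T,U,X,V)$ and a vector $m\in[0,\infty)^n$. We require that $U$ be uniform, that $U\le X\le1$ and $V\ge0$, and that $\E[(V+\psi(V))/X]$ and all $\psi(m_i)$ be finite. These pairs form a convex set. On this set, $H_\psi(P,D)$ is the supremum of $\E[V]$ under the convex constraints
\begin{gather}
\E[c(X,U)]\le D,\qquad\E[\psi(V)/X;T=i]+\psi(m_i)\le1,\notag\\
\E[V/X;T=i]-m_i\le0,\qquad\PP(T=i)=P_i.
\end{gather}
Taking $X=U$, $V=0$ and small $m_i>0$ makes all the inequalities strict, for any law of $T$. The optimal value is thus a finite concave function of the right sides near their given values, with $P$ varying in the simplex. It therefore has a supergradient there. Consequently $H_\psi(P,D)$ is the minimum, over $\theta,\lambda_i,a_i\ge0$ and $b_i\in\R$, of the supremum of the Lagrangian
\begin{align}
\theta D+\sum_i\big(\lambda_i+a_im_i-\lambda_i\psi(m_i)+P_ib_i\big)+\E\Big[\frac{V(X-a_T)-\lambda_T\psi(V)}X-b_T-\theta c(X,U)\Big].
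\end{align}
Increasing every $\lambda_i$ by $\varepsilon$ increases this expression by at most $n\varepsilon$. So we may write $\lambda_i=1/t_i$ and take an infimum over $t_i>0$. Maximizing over $m$, and over $(i,x,v)$ for each value of $u$, gives (\ref{eq.dual}).

To justify the maximization under the integral, note that the integrand is continuous in $(x,v)$ on $[u,1]\times\{\psi<\infty\}$. It suffices to use the countably many choices $(i,u+r(1-u),v)$ with $r\in[0,1]$ and $v\in\{\psi<\infty\}$ rational. List them, starting with $(1,u,0)$. Use the best of the first $k$ choices when $u>1/k$, and the first choice otherwise. This defines a law in our convex set, and monotone convergence applies as $k\to\infty$.

For $D=0$, impose $X=U$ from the start and omit the first constraint. The same argument, with objective $\E[X^{q-1}]$ and the single constraint $\E[c(X,U)]\le D$, gives (\ref{eq.kappa}).
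\end{proof}

\section{Proofs of the bounds for particular norms}\label{sec.eval}

\subsection{Proof of Theorem~\ref{thm.eval}}

\emph{Part 1.} Here $\psi(x)=x^p$ and $\eta=\delta^{1/q}$. Given an admissible triple, put $y_i=\E[X^{q-1};T=i]>0$. If $V$ satisfies (\ref{eq.budget}), H\"older's inequality gives
\begin{align}
\E[V;T=i]\le\big(\E[V^p/X;T=i]\big)^{1/p}y_i^{1/q}\le y_i^{1/q}.
\end{align}
Hence $H_\psi(P,D)\le K$.

Conversely, $V=X^{q-1}y_T^{-1/p}$ satisfies $\E[V^p/X;T=i]=1$ and $\E[V]=\sum_iy_i^{1/q}$. For $z>0$ we have $\E[V/X;V>z,T=i]\le z^{1-p}$. Thus $V\one\{V>z\}/(1+z^{-p(p-1)})$ satisfies (\ref{eq.budget}), and its mean is at least $\E[V]-z-Kz^{-p(p-1)}$. Take $z=K^{1/(p^2-p+1)}$ and then the supremum over triples. This gives $H_\psi(P,D)\ge K-2z$, and (\ref{eq.K}) follows from Theorem~\ref{thm.main}.

For $p\ge2$ and $y\ge0$ we have
\begin{align}
|y-1|^p\le y^p-p(y-1).
\end{align}
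This is clear for $y\le1$. For $y\ge1$ it follows by differentiating, since $y^{p-1}\ge1+(y-1)^{p-1}$. Taking $y=M/\E[M]$ shows that $\E|M-\E[M]|^p\le\E[M^p]$ for nonnegative $M$. In the proof of the lower bound in Theorem~\ref{thm.main}, the second term of (\ref{eq.budget}) was needed only in (\ref{eq.centering}), which this inequality replaces. That proof therefore applies directly to $V=X^{q-1}y_T^{-1/p}$, and gives $B_p(P,D)\ge K-3\delta^{1/q}$.

\medskip\noindent\emph{Part 2.} For $D\ge1$ the choice $X=1$ is admissible and optimal. For $D=0$ we have $X=U$. Put $s_k=P_1+\cdots+P_k$ and
\begin{align}
h(s)=\int_{1-s}^1u^{q-1}du=\frac{1-(1-s)^q}q.
\end{align}
This function is increasing and concave. Since $\PP(T\le k)=s_k$, we have $\sum_{i\le k}y_i\le h(s_k)$, with equality at $k=n$. The convex minorant touches $h(s_k)$ at $k=0$, at $k=n$, and wherever $w_k<w_{k+1}$. Also $w_1=\min_{k\ge1}h(s_k)/k>0$. Concavity and summation by parts give
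\begin{align}
\sum_i\big(y_i^{1/q}-w_i^{1/q}\big)\le\frac1q\sum_iw_i^{-1/p}(y_i-w_i)=\frac1q\sum_{k<n}\big(w_k^{-1/p}-w_{k+1}^{-1/p}\big)\sum_{i\le k}(y_i-w_i)\le0.
\end{align}

It remains to find a coupling of $T$ and $U$ with $y=w$. Let $0=k_0<\cdots<k_m=n$ be the contact points, so that $w$ is constant on each block $(k_{j-1},k_j]$. For $A\subset\{1,\ldots,n\}$, let $A_j$ be its intersection with the $j$th block. Then
\begin{align}
\sum_{i\in A_j}w_i&\le h(s_{k_{j-1}+|A_j|})-h(s_{k_{j-1}})\notag\\
&\le h(s_{k_{j-1}}+P(A_j))-h(s_{k_{j-1}})\notag\\
&\le h(P(A_1\cup\cdots\cup A_j))-h(P(A_1\cup\cdots\cup A_{j-1})).
\end{align}
The three steps use the minorant property, the ordering of the $P_i$, and the concavity of $h$. Summing over $j$ gives $\sum_{i\in A}w_i\le f(A)$, where $f(A)=h(P(A))$. Equality holds for the full set.

The function $f$ is submodular and $f(\emptyset)=0$. By Edmonds' theorem \cite{Edmonds}, a vector satisfying these constraints is a convex combination of greedy vectors. The greedy vector of an ordering $i_1,\ldots,i_n$ has $i_k$th coordinate $f(\{i_1,\ldots,i_k\})-f(\{i_1,\ldots,i_{k-1}\})$. It equals $y$ if we divide $(0,1)$, from the right, into intervals of lengths $P_{i_1},\ldots,P_{i_n}$ and let $T$ label the interval containing $U$. A mixture of these couplings has $y=w$.

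\medskip\noindent\emph{Part 3.} H\"older's inequality gives $\sum_iy_i^{1/q}\le n^{1/p}(\E[X^{q-1}])^{1/q}$, with equality if $T$ is uniform and independent of $(U,X)$. Hence $K_q(P,D)\le\kappa_q(D)n^{1/p}$, with equality for uniform $P$. The upper bound in (\ref{eq.K}), applied to a maximizing index, gives (\ref{eq.max}). The lower bound for uniform $P$ gives the asymptotic optimality, because $p^2-p+1>1$ and $\max_iZ_i\ge Z_T$.

For $D=0$ we have $X=U$, so $\kappa_q(0)^q=1/q$. For $D\ge1$ we may take $X=1$. Conversely, suppose $\kappa_q(D)=1$. Then there are pairs $(U_k,X_k)$ satisfying (\ref{eq.adm}) with $X_k\to1$ in probability, so $(X_k,U_k)$ converges in law to $(1,U)$. Since $c$ is nonnegative and continuous on $(0,1]\times(0,1)$,
\begin{align}\label{eq.onenat}
D\ge\liminf_k\E[c(X_k,U_k)]\ge\E[\ln(1/U)]=1.
\end{align}

\medskip\noindent\emph{Part 4.} We use $\ln(1+y)\le\sqrt y$ and $P_i\le\delta$. In particular $\eta\le\sqrt\delta$, so it suffices to estimate $H_\psi(P,D)$. For $v\ge0$ and $r>0$,
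\begin{align}
v\le\frac{e^v}{1+r}+\ln(1+r)-1\le\frac{e^v-1}r+\ln r-1+2\ln\Big(1+\frac1r\Big).
\end{align}
Take $v=V$ and $r=X/P_T$, where $P_T$ denotes $P_i$ evaluated at $i=T$. By (\ref{eq.budget}), the first term on the right has mean at most $\sum_iP_i=1$. Therefore
\begin{align}
\E[V]\le H(P)+\E[\ln X]+2\E\big[\sqrt{\delta/U}\big]\le H(P)-\ell(D)+4\sqrt\delta.
\end{align}

For the reverse inequality, let $(U,X)$ satisfy (\ref{eq.adm}) and let $T\sim P$ be independent of this pair. For small $\delta$ put $\lambda=2-e^{2\sqrt\delta}\in(0,1)$ and $V=\ln(1+\lambda X/P_T)$. Then
\begin{align}
\E[\psi(V)/X;T=i]=\lambda,\qquad\E[V/X;T=i]\le\sqrt{P_i}\,\E[U^{-1/2}]\le2\sqrt\delta.
\end{align}
So (\ref{eq.budget}) holds, and $\E[V]\ge H(P)+\E[\ln X]+\ln\lambda$. Since $\ln\lambda=O(\sqrt\delta)$, optimizing over $(U,X)$ proves the expansion.

Finally, $\ell(0)=\E[\ln(1/U)]=1$, and $\ell(D)=0$ for $D\ge1$. If $\ell(D)=0$, there are again pairs with $X_k\to1$ in probability, and (\ref{eq.onenat}) gives $D\ge1$.\qed

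\subsection{Proof of Theorem~\ref{thm.two}}

It suffices to bound $\E[Z_T]$. By Lemma~\ref{lem.reduction}, we may assume that the $Z_i$ are independent with densities and that $T=\argmax_iY_i$, where $Y_i=Z_i-b_i$. Put $\xi_i=\PP(T=i\,|\,Y_i)$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq.cs}
\E[Z_T]=\sum_i\E[Z_i(\xi_i-P_i)]\le\Big(\sum_i\E[Z_i^2]\Big)^{1/2}\Big(\sum_i\E[\xi_i^2]-\sum_iP_i^2\Big)^{1/2}.
\end{align}
Let $(\bY',T')$ be an independent copy of $(\bY,T)$. Put $N_i=\max_{j\ne i}\max\{Y_j,Y_j'\}$, $A_i=\{Y_i>N_i\}$ and $A_i'=\{Y_i'>N_i\}$. Independence gives $\PP(A_i)=\PP(A_i')=\E[\xi_i^2]$. Up to null sets, the events $A_i\cup A_i'$ partition the probability space. Moreover $A_i\cap A_i'\subset\{T=T'=i\}$. Hence
\begin{align}
2\sum_i\E[\xi_i^2]=1+\sum_i\PP(A_i\cap A_i')\le1+\sum_iP_i^2.
\end{align}
Substituting into (\ref{eq.cs}) proves (\ref{eq.two}).

For equality, we extend the two-point cascade of \cite{VBM} to arbitrary $P$. Put $r_i=P_i+\cdots+P_n$, and take independent Bernoulli variables $I_i$ with means $P_i/r_i$. Since $I_n=1$, the index $T=\min\{i:I_i=1\}$ is well defined, and its law is $P$. With $Z_i=r_iI_i-P_i$,
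\begin{align}
\E[Z_T]=\sum_i\E[Z_i^2]=\sum_iP_i(r_i-P_i)=\frac12\Big(1-\sum_iP_i^2\Big),
\end{align}
so equality holds in (\ref{eq.two}).\qed

\end{document}
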